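# Feasible directions on symmetric cones without centrality control: the Nesterov–Todd direction solves monotone problems and the HKM direction can fail

Claude

*Autonomous unpublished manuscript*

**Abstract** Primal–dual interior point codes usually move a fixed fraction of the way to the boundary. Convergence proofs rely instead on a neighborhood of the central path or on a barrier potential. We study a feasible directions algorithm that uses neither, for complementarity problems over symmetric cones. It starts at a strictly feasible pair and takes a common primal and dual step. The step is shortened only by an Armijo test on the gap and, for nonlinear maps, by a test on the linearization error. With the Nesterov–Todd direction, we prove that for every continuously differentiable monotone map and every fraction below one, the gap tends to zero and all accumulation points are solutions. For affine maps and constant centering the convergence is linear. The rate depends only on the rank of the cone, the parameters and the initial centrality, although our bound is doubly exponential in the rank. The result is false for the HKM direction. For every fraction in $[0.99,1)$ we construct a semidefinite program of order 21 on which, from a suitable strictly feasible start, the primal iterates converge to a nonoptimal point.

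**Keywords** Feasible direction algorithm · Interior point algorithm · Symmetric cone complementarity · Semidefinite programming · Jamming

## 1 Introduction

Let $K$ be a symmetric cone of rank $n$ in a Euclidean space $\mathbb V$, for example a product of orthants, second-order cones and cones of positive semidefinite matrices. Given a subspace $\mathcal L\subset\mathbb V$, a point $\bar x$ and a map $F:K\to\mathbb V$, we study the problem:

Find $x,s\in K$ such that
$$x\in\bar x+\mathcal L,\qquad s\in F(x)+\mathcal L^\perp,\qquad \langle x,s\rangle=0. \tag{1}$$

We write $\Omega^0$ for the set of pairs in the interior of $K\times K$ that satisfy the first two conditions, and call $\phi=\langle x,s\rangle$ the gap.

When $K=\mathbb R^n_+$ and $\mathcal L=\mathbb V$, (1) is the nonlinear complementarity problem. When $F$ is constant, it is the optimality system of a conic linear program. In mechanics it covers frictionless contact with a convex stored energy, limit analysis with conic yield criteria (Krabbenhøft et al. 2007) and convex models of frictional dynamics (Anitescu 2006).

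Herskovits and Mazorche (2009) proposed a very simple method for the orthant. They deflect Newton's direction for the equations $x_iF_i(x)=0$ toward the interior, and ask the line search only for feasibility and a smaller gap. Their convergence proof requires the Newton matrix to be invertible on a compact level set, boundary included. This excludes every point of that set with $x_i=F_i(x)=0$, whether or not it is a solution. They nevertheless reported good results on degenerate problems.

Their method raises the question of whether centrality has to be controlled at all. The established theory controls it by a neighborhood of the central path or by a barrier potential. See Kojima et al. (1993, 1994) for the orthant, and Nesterov and Todd (1997, 1998), Faybusovich (1997), Schmieta and Alizadeh (2003) and Yoshise (2006) for cones. Permenter (2020) uses geodesic updates and a divergence from the central path. Implementations generally just move a fraction $\gamma$ of the way to the boundary (Todd et al. 1998). Wright (2025) surveys the distance between theory and practice in this area.

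On the semidefinite cone, the direction of Herskovits and Mazorche has two extensions in common use. One is the NT direction of Nesterov and Todd. The other is the HKM direction of Helmberg et al. (1996), Kojima et al. (1997) and Monteiro (1997). Both give polynomial algorithms inside a neighborhood. We know of no published result that decides, for either direction with positive centering, whether the plain fraction to the boundary rule converges on semidefinite programs.

We show that the two directions behave differently.

- With the NT direction and a monotone $C^1$ map, centering bounded away from zero keeps the iterates in a neighborhood of the central path, although the algorithm never tests for it (Theorem 1). The algorithm converges from every pair in $\Omega^0$ and for every $\gamma<1$ (Theorem 2). For affine maps and constant centering it converges linearly (Theorem 3).
- With the HKM direction, the same algorithm can fail on a strictly feasible semidefinite program, for every $\gamma\in[0.99,1)$ and every constant centering parameter (Theorem 4).

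On conic linear programs our line search never shortens the step, so both statements concern the plain rule. They assume a common primal and dual step and no second-order corrector. Monotonicity replaces the compactness and nonsingularity assumptions of Herskovits and Mazorche, whose theorem also covers some nonmonotone maps.

The closest earlier comparison is due to Muramatsu and Vanderbei (1999), who treated zero centering. They found a semidefinite program on which the HKM affine scaling method fails, and proved that the NT version solves that particular program. Todd et al. (1998) suggested from their comparison of the directions that NT is the more robust. Failures of other methods on linear programs were given by Mascarenhas (1997) and Cartis (2009). Like Mascarenhas's example, ours is an orbit that repeats itself on smaller and smaller scales.

Section 2 collects the algebraic tools, Section 3 explains the approach and Section 4 states the algorithm. Global convergence is proved in Section 5 and the rate in Section 6. Section 7 contains the counterex, and Section 8 our conclusions.

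## 2 Preliminary concepts

We regard $\mathbb V$ as a Euclidean Jordan algebra with unit $e$, cone of squares $K$ and the trace inner product. An element $a$ has eigenvalues $\lambda_1(a)\le\dots\le\lambda_n(a)$, and $\|a\|^2=\sum_i\lambda_i(a)^2$. We write $a\succeq b$ if $a-b\in K$, and $a\succ b$ if $a-b$ is interior to $K$. The quadratic representation of $b$ is $Q_b$. For symmetric matrices, $Q_ba=bab$.

**Proposition 1**

1. *If $a\preceq b$, then $\lambda_i(a)\le\lambda_i(b)$ for all $i$. If also $a\succ0$, then $b^{-1}\preceq a^{-1}$.*
2. *For $b\succ0$, the map $T=Q_b$ is a self-adjoint automorphism of $K$. It preserves the number of positive eigenvalues, and $(T^{-1}a)^{-1}=Ta^{-1}$ for $a\succ0$.*
3. *For $x,s\succ0$ there is a unique such $T$ with $T^{-1}x=Ts$. It depends continuously on $(x,s)$.*
4. *Let $c$ be an idempotent of rank $j$. The maps $a\mapsto a'=Q_ca$ and $a\mapsto a''=Q_{e-c}a$ are order-preserving orthogonal projections onto subalgebras of ranks $j$ and $n-j$. The eigenvalues of $a'+a''$ are those of $a'$ and $a''$ in these subalgebras. If $a\succeq0$ and $\kappa>0$, then*
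$$\pm(a-a'-a'')\preceq\kappa^{-1}a'+\kappa a''. \tag{2}$$

These facts are standard (Faraut and Korányi 1994). Eigenvalue monotonicity follows from Hirzebruch (1970), the inertia statement is in Gowda et al. (2009), and item 3 is the scaling of Nesterov and Todd (1997). Inequality (2) is the expansion of $Q_ba\succeq0$ for $b=\kappa^{-1/2}c\mp\kappa^{1/2}(e-c)$.

**Definition 1** For $x,s\succ0$, the **scaled point** is $v=T^{-1}x=Ts$. The **products** and their partial sums are
$$w_i(x,s)=\lambda_i(Q_{x^{1/2}}s),\qquad W_j=w_1+\dots+w_j .$$

For matrices, the products are the eigenvalues of $xs$.

**Proposition 2** *Let $x,s\succ0$.*

a) *The products are unchanged by $(x,s)\mapsto(Q_b^{-1}x,Q_bs)$, $b\succ0$. In particular $w_i(x,s)=\lambda_i(v)^2=w_i(s,x)$ and $W_n=\langle x,s\rangle$.*

b) *Each $w_i$ is nondecreasing in $x$ and in $s$.*

c) *$w_i(x,s)\le\lambda_i\big(\tfrac12(x+s)\big)^2$.*

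*Proof* Let $\lambda>0$. Since $Q_{x^{1/2}}(s-\lambda x^{-1})=Q_{x^{1/2}}s-\lambda e$, the number of products above $\lambda$ equals the number of positive eigenvalues of $s-\lambda x^{-1}$. This gives a) and b), by Proposition 1. It also gives c), because $x+\lambda x^{-1}\succeq2\sqrt\lambda\,e$ implies
$$s-\lambda x^{-1}\preceq x+s-2\sqrt\lambda\,e.\qquad\square$$

For matrices, c) is an inequality of Bhatia and Kittaneh (1990).

## 3 Basic ideas of the approach

At $(x,s)\in\Omega^0$ we choose $\sigma\in(0,1)$ and put $\rho=\sigma\phi/n$. The NT direction is defined by
$$dx\in\mathcal L,\qquad ds\in\nabla F(x)dx+\mathcal L^\perp, \tag{3}$$
$$T^{-1}dx+T\,ds=\rho v^{-1}-v. \tag{4}$$
On the orthant with $\mathcal L=\mathbb V$, this is the direction of Herskovits and Mazorche.

The method can stall only if $w_1/\phi$ becomes arbitrarily small. On the orthant each product obeys its own recursion. On other cones the products are eigenvalues of noncommuting factors, and a step mixes the small ones with the large ones.

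We therefore follow all the sums $W_j$ together. Suppose that $w_j$ is far below $w_{j+1}$, and let $t$ be the step length.

- If $t\rho$ is small compared with $\sqrt{w_1w_{j+1}}$, then $W_j$ does not decrease. Monotonicity bounds the new gap from below, while Proposition 2c) limits the share taken by the large products.
- If $t\rho$ is large compared with $W_j$, then at least one of the $j$ small products is lifted.

We construct lower barriers for the $W_j$ whose spacing makes these two ranges overlap. Then no step can cross a barrier.

The first assertion uses the fact that (4) prescribes the sum of the scaled variables. The HKM equation does not prescribe it, and Section 7 shows that small products can then decay indefinitely.

## 4 The feasible directions algorithm

**Parameters:** $\gamma,\eta,\nu\in(0,1)$, $\delta=1-\gamma$, and a continuous function $\sigma:(0,\phi^0]\to(0,1)$.

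**Initial data:** $(x^0,s^0)\in\Omega^0$, with gap $\phi^0$, and $k=0$.

**Step 1** *Search direction.* Write $(x,s)=(x^k,s^k)$. Put $\sigma_k=\sigma(\phi^k)$ and $\rho=\sigma_k\phi^k/n$, and solve (3), (4).

**Step 2** *Line search.* Let $\bar t$ be the largest $t\in(0,1]$ such that
$$x+t\,dx\succeq\delta x,\qquad s+t\,ds\succeq\delta s. \tag{5}$$
Define
$$x(t)=x+t\,dx,\quad R(t)=F(x(t))-F(x)-t\nabla F(x)dx,\quad s(t)=s+t\,ds+R(t).$$
Take for $t^k$ the largest member of $\{\bar t,\nu\bar t,\nu^2\bar t,\dots\}$ for which
$$s(t)\succeq\delta s,\qquad \pm R(t)\preceq\tfrac12t\rho\,x^{-1}, \tag{6}$$
$$\langle x(t),s(t)\rangle\le\big(1-\eta t(1-\sigma_k)\big)\phi^k. \tag{7}$$

**Step 3** *Update.* Put $(x^{k+1},s^{k+1})=(x(t^k),s(t^k))$, increase $k$ and repeat from Step 1.

Condition (5) says that $\bar t=\min\{1,\gamma t_{\max}\}$, where $t_{\max}$ is the step to the boundary. For affine $F$, (6) always holds. For constant $F$, (7) also holds, by (9) below, and so $t^k=\bar t$.

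The function $\sigma$ may be constant. It may also be $\rho_0\phi^{\beta-1}$, as in Herskovits and Mazorche (2009). For semidefinite programs, a strictly feasible start is available in the self-dual embedding (de Klerk et al. 1997).

## 5 Study of global convergence

Throughout Sections 5 and 6 we make the following assumption.

**Assumption 1** $F$ is continuous and monotone on $K$, and continuously differentiable in its interior.

It implies $\langle x-\tilde x,s-\tilde s\rangle\ge0$ for any two pairs in $\Omega^0$.

**Lemma 1** *The algorithm is well defined and its iterates lie in $\Omega^0$. At each iteration $\bar t\ge\gamma w_1/\phi$, and*
$$\max\big\{\|T^{-1}dx\|^2,\ \|T\,ds\|^2,\ 4\langle dx,ds\rangle\big\}\le\phi^2/w_1, \tag{8}$$
$$\langle x(t),s(t)\rangle=\big(1-t(1-\sigma_k)\big)\phi+t^2\langle dx,ds\rangle+\langle x(t),R(t)\rangle. \tag{9}$$

*Proof* The pairs satisfying (3) form a space of dimension $\dim\mathbb V$, on which $\langle dx,ds\rangle=\langle dx,\nabla F(x)dx\rangle\ge0$. On that space the left side of (8) is thus at most $\|T^{-1}dx+T\,ds\|^2$. Hence (3), (4) have exactly one solution. Since $n\rho\le\phi$,
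$$\|\rho v^{-1}-v\|^2=\sum_i\frac{(\rho-w_i)^2}{w_i}\le\frac{\sum_iw_i^2-2\rho\phi+n\rho^2}{w_1}\le\frac{\phi^2}{w_1}.$$
This proves (8). As $v\succeq\sqrt{w_1}\,e$, both $T^{-1}dx$ and $T\,ds$ are $\succeq-(\phi/w_1)v$, which gives the bound on $\bar t$.

The inner product of (4) with $v$ gives (9). Finally $R(t)=o(t)$, so (6) and (7) hold for all small $t$. The new pair is in $\Omega^0$ by (3), (5) and (6). $\square$

In the next three lemmas we fix one iteration. We write $t=t^k$, $\sigma=\sigma_k$ and $\tau=t\rho$, and mark the new products by $+$. Put
$$\hat x=T^{-1}x^{k+1},\qquad\hat s=Ts^{k+1},\qquad g=\tau v^{-1}+TR(t).$$
Because $Tx^{-1}=v^{-1}$, conditions (4)–(6) give
$$\hat x+\hat s=(2-t)v+g,\qquad\tfrac12\tau v^{-1}\preceq g\preceq\tfrac32\tau v^{-1},\qquad\hat x,\hat s\succeq\delta v. \tag{10}$$
Monotonicity gives $\langle\hat x-v,\hat s-v\rangle\ge0$, that is,
$$W_n^+\ge(1-t)W_n+\langle g,v\rangle. \tag{11}$$
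By Proposition 2b),
$$w_i^+\ge\delta^2w_i\quad\text{for all }i. \tag{12}$$

These relations are homogeneous, so we normalize $\phi=W_n=1$. Then $t=n\tau/\sigma$.

For $1\le j<n$, primes denote the projections of Proposition 1, where $c$ is the sum of the first $j$ idempotents in a spectral decomposition of $v$. Thus $v=v'+v''$, and (10) yields
$$\langle g,v'\rangle\ge\tfrac12j\tau,\qquad0\le\langle g,v''\rangle\le\tfrac32n\tau. \tag{13}$$

**Lemma 2** *Let $1\le j<n$. If*
$$W_j\le\frac{\sigma}{8n}\,w_{j+1}\qquad\text{and}\qquad\tau\le\frac{\sigma^2}{40n^2}\sqrt{w_1w_{j+1}},$$
*then $W_j^+\ge W_j$.*

*Proof* Apply (2) to $g$ with $\kappa=1/(12n)$. This gives $\frac12(\hat x+\hat s)\preceq m'+m''$, where
$$m'=(1-\tfrac t2)v'+\tfrac12(1+12n)g',\qquad m''=(1-\tfrac t2)v''+\tfrac12(1+\kappa)g''.$$
The hypotheses imply $w_j\le w_{j+1}/16$ and
$$m'\preceq\Big(\sqrt{w_j}+\frac{10n\tau}{\sqrt{w_1}}\Big)c\preceq\tfrac12\sqrt{w_{j+1}}\,c.$$
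On the other hand, $m''\succeq\frac12\sqrt{w_{j+1}}\,(e-c)$. So the $n-j$ largest eigenvalues of $m'+m''$ are those of $m''$.

We have $\|g''\|^2\le\frac94n\tau^2/w_{j+1}$ and $\kappa\langle g,v''\rangle\le\tau/8$. Proposition 2c) therefore gives
$$\sum_{i>j}w_i^+\le\|m''\|^2\le(1-t)(1-W_j)+\frac{t^2}4+\langle g,v''\rangle+\frac\tau8+\frac{n\tau^2}{w_{j+1}}.$$
Subtracting this from (11) and using (13), we get
$$W_j^+\ge W_j+\frac\tau2-tW_j-\frac{t^2}4-\frac\tau8-\frac{n\tau^2}{w_{j+1}}.$$
Since $t=n\tau/\sigma$ and $w_1\le w_{j+1}\le1$, the hypotheses give $tW_j\le\tau/8$, $t^2/4\le\tau/160$ and $n\tau^2/w_{j+1}\le\tau/40$. The four subtracted terms total less than $\tau/2$. $\square$

**Lemma 3** *For $1\le j<n$,*
$$w_j^+\ge\frac{\delta^2}{72}\min\{\tau,w_{j+1}\}.$$

*Proof* By (10) and (13), $\langle\hat x+\hat s,v'\rangle\ge j\tau/2$. Both (10) and the products are symmetric in $\hat x$ and $\hat s$, so we may assume $\langle\hat x,v'\rangle\ge j\tau/4$.

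Put $\mu=\tau/w_{j+1}$. From (10),
$$\hat x''\preceq2v''+g''\preceq(2+\tfrac32\mu)v''\preceq\delta^{-1}(2+\tfrac32\mu)\hat x.$$
Inequality (2) with $\kappa=2$ gives $\hat x\succeq\frac12\hat x'-\hat x''$. Hence $\hat x'\preceq\delta^{-1}(6+3\mu)\hat x$. We also have $\hat x\succeq\delta v''$. Averaging these two lower bounds on $\hat x$ gives
$$\hat x\succeq\frac\delta2\,b,\qquad b=\frac{\hat x'}{6+3\mu}+v''\succ0.$$
As $\hat s\succeq\delta v$, Proposition 2 yields $w_j^+\ge\frac12\delta^2\lambda_j(Q_{v^{1/2}}b)$.

The map $Q_{v^{1/2}}$ preserves both subalgebras. In the second one, $Q_{v^{1/2}}b$ has the eigenvalues $w_{j+1},\dots,w_n$. In the first one its trace is $\langle\hat x,v'\rangle/(6+3\mu)$, so it has there an eigenvalue at least
$$\frac{\tau}{24+12\mu}\ge\frac1{36}\min\{\tau,w_{j+1}\}.$$
Thus at least $n-j+1$ eigenvalues reach the last bound, and the lemma follows. $\square$

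**Lemma 4** *Let $0<\theta\le10^{-7}(\sigma\delta)^4n^{-5}$ and $r_j=\theta^{\,2^{n-1}-2^{j-1}}$. If $W_j\ge r_jW_n$ for all $j$, then $W_j^+\ge r_jW_n^+$ for all $j$.*

*Proof* We have $r_n=1$, and $W_n^+\le W_n=1$ by (7). So it suffices to prove $W_j^+\ge r_j$ for $j<n$.

The barriers satisfy $r_j\le\theta r_{j+1}$ and $r_j^2=\theta r_1r_{j+1}$. Since $w_1\ge r_1$ and $w_{j+1}\ge r_{j+1}/n$,
$$r_j\le n\theta\,w_{j+1},\qquad r_j\le\sqrt{n\theta}\,\sqrt{w_1w_{j+1}}. \tag{14}$$

If $W_j\ge r_j/\delta^2$, the claim follows from (12).

If $\tau\ge72r_j/\delta^2$, it follows from Lemma 3, because (14) gives $w_{j+1}\ge72r_j/\delta^2$ as well.

In the remaining case, (14) and the bound on $\theta$ give
$$W_j\le\frac{n\theta}{\delta^2}w_{j+1}\le\frac\sigma{8n}w_{j+1},\qquad\tau\le\frac{72\sqrt{n\theta}}{\delta^2}\sqrt{w_1w_{j+1}}\le\frac{\sigma^2}{40n^2}\sqrt{w_1w_{j+1}}.$$
Then Lemma 2 gives $W_j^+\ge W_j\ge r_j$. $\square$

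**Theorem 1** *Let Assumption 1 hold, let $(x^0,s^0)\in\Omega^0$, and suppose that $\sigma_k\ge\sigma_*>0$ for all $k$. Put $\omega_0=w_1(x^0,s^0)/\phi^0$ and*
$$\omega=\min\Big\{\omega_0^2,\ \big(10^{-7}(\sigma_*\delta)^4n^{-5}\big)^{2^{n-1}}\Big\}. \tag{15}$$
*Then $w_1(x^k,s^k)\ge\omega\,\phi^k$ for every $k$.*

*Proof* The case $n=1$ is trivial. For $n\ge2$, define $\theta$ by $\theta^{2^{n-1}}=\omega$. For $j<n$ we have $r_j\le r_{n-1}=\sqrt\omega\le\omega_0$, so the initial pair satisfies the hypothesis of Lemma 4. By induction every iterate does. Finally, $r_1\ge\omega$. $\square$

**Theorem 2** *Let Assumption 1 hold. For every $(x^0,s^0)\in\Omega^0$ and every choice of the parameters, the iterates are bounded, $\phi^k\to0$, and every accumulation point solves (1).*

*Proof* Monotonicity and (7) give $\langle x^k,s^0\rangle+\langle x^0,s^k\rangle\le2\phi^0$. Since $x^0,s^0\succ0$, the iterates are bounded.

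Suppose that $\phi^k\ge\phi_*>0$ for all $k$. Then the $\sigma_k$ lie in a compact subset of $(0,1)$, and Theorem 1 gives $w_1\ge\omega\phi_*$. This means
$$s^k\succeq\omega\phi_*(x^k)^{-1},\qquad x^k\succeq\omega\phi_*(s^k)^{-1}.$$
Being bounded, the iterates therefore lie in a compact subset of the interior of $K\times K$.

By Lemma 1, the directions are bounded and $\bar t\ge\gamma\omega$. By (5), the trial points $x(t)$ also lie in a compact subset of the interior of $K$, on which $\nabla F$ is uniformly continuous. Hence $R(t)=o(t)$ uniformly in $k$.

In view of (9), conditions (6) and (7) then hold on an interval $(0,t_*]$ independent of $k$. So $t^k$ is bounded away from zero, and (7) forces $\phi^k\to0$, a contradiction.

As the gaps decrease, they tend to zero. The last assertion follows from the continuity of $F$. $\square$

## 6 Study of the rate of convergence

**Theorem 3** *Let $F$ be affine and monotone, let $\sigma$ be constant and let $(x^0,s^0)\in\Omega^0$. Define $\omega$ by (15) with $\sigma_*=\sigma$. Then for every $k$,*
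$$\phi^{k+1}\le(1-C\omega)\phi^k,\qquad C=\eta(1-\sigma)\min\{\gamma,\ 4\nu(1-\eta)(1-\sigma)\}.$$
*If $F$ is constant, then $t^k=\min\{1,\gamma t_{\max}\}$ and one may take $C=\gamma(1-\sigma)$.*

*Proof* Here $R=0$. Lemma 1 and Theorem 1 give $\bar t\ge\gamma\omega$ and $\langle dx,ds\rangle\le\phi^k/(4\omega)$. By (9), condition (7) holds whenever $t\le4(1-\eta)(1-\sigma)\omega$. Hence
$$t^k\ge\omega\min\{\gamma,\ 4\nu(1-\eta)(1-\sigma)\},$$
and (7) gives the first claim. For constant $F$ we have $\langle dx,ds\rangle=0$, and (9) gives the second. $\square$

Apart from the initial centrality $\omega_0$, this rate does not depend on the data. It is far too small to be a practical iteration estimate.

## 7 Failure of the HKM direction

On a product of semidefinite cones, the HKM direction is the unique solution of (3) and
$$dx+\tfrac12\big(x\,ds\,s^{-1}+s^{-1}ds\,x\big)=\rho s^{-1}-x. \tag{16}$$
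On the orthant, (16) and (4) are equivalent. Identity (9) remains valid for (16). So on a semidefinite program the algorithm again takes the plain step $\min\{1,\gamma t_{\max}\}$.

**Theorem 4** *For every $\gamma\in[0.99,1)$ there is a semidefinite program with three blocks of order 3 and twelve scalar inequalities that has the following property. For every constant $\sigma\in(0,1)$ there is a strictly feasible pair from which the algorithm, with (16) in place of (4), gives $\phi^k\to9$, and $x^k$ converges to a nonoptimal point.*

We fix $\delta=1-\gamma\in(0,0.01]$. Indices $j$ and $m$ are taken modulo 3, and $e_0,e_1,e_2$ are the unit vectors of $\mathbb R^3$.

We first find a cycle that shrinks by a factor $\ell<1$ at each step. We then build a program whose Newton equations admit this cycle in a scaling limit. Finally we obtain a true orbit from it.

### 7.1 A shrinking cycle

Set
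$$\bar\alpha=3554,\quad\bar p=175,\quad\bar u_0=(13,0),\quad\bar u_1=(-9,0),\quad\bar u_2=(-4,\sqrt{27}).$$

**Lemma 5** *There are $\ell\in(0,1)$, positive numbers $\bar h_j,\bar a_j,\bar b_j$ and vectors $\bar y_j\in\mathbb R^2$ with the following properties.*

a) *At the barred values, the increments*
$$\begin{gathered}\Delta p=(\ell^2-1)\bar p,\qquad\Delta h_j=\bar h_{j+1}-\bar h_j,\\ \Delta(u,y,a,b)_j=\ell(\bar u,\bar y,\bar a,\bar b)_{j+1}-(\bar u,\bar y,\bar a,\bar b)_j\end{gathered} \tag{17}$$
*satisfy*
$$h_j\Delta p+p\,\Delta h_j+u_j^t\Delta y_j=\alpha, \tag{18}$$
$$2h_j\Delta u_j+u_j\Delta h_j+\Delta y_j=0, \tag{19}$$
$$b_j\Delta a_j+a_j\Delta b_j=\alpha. \tag{20}$$

b) *We have $\ell\bar b_1=\delta\bar b_0$, and $\ell\bar b_{j+1}>\delta\bar b_j$ for $j=1,2$. For all $j$,*
$$\ell\bar a_{j+1}>\delta\bar a_j,\qquad\bar h_{j+1}>\delta\bar h_j,\qquad(1-\delta)(\ell^2-\delta)\bar p>\|\ell\bar u_{j+1}-\delta\bar u_j\|^2.$$

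c) *The circulant matrix $G$ whose first column has the entries*
$$G_m=\sum_j\big(2\bar u_{j+m}^t\bar y_j+3\bar a_{j+m}\bar b_j\big)$$
*is symmetric and positive definite.*

*Proof* Let $\ell$ be near 1, let $\vartheta\in[\frac1{16},\frac18]$, and put $\bar b=(1,\ \delta/\ell,\ 2\delta+\vartheta)$. For the moment we define $\Delta y_j$ by (19). Then (18) is a linear system for $\bar h$, and (20) is a linear system for $\bar a$. We solve both at $\ell=1$ and then perturb.

*The system for $\bar h$.* At $\ell=1$ it reads
$$566\bar h_0+6\bar h_1=-4\bar h_1+94\bar h_2=58\bar h_2+132\bar h_0=3554.$$
It is nonsingular, with solution $\bar h=(1,498,59)$. From (19),
$$\Delta y_0=(-6417,0),\quad\Delta y_1=(-8931,-996\sqrt{27}),\quad\Delta y_2=(-2238,176\sqrt{27}).$$
The sums $\sum_j\bar u_{j+m}^t\Delta y_j$ for $m=0,1,2$ are $10662$, $37491$ and $-70293$.

*The system for $\bar a$.* With $A_j=\bar a_j/\bar\alpha$, at $\ell=1$ it reads
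$$A_1=\frac{1-\delta A_2}{\vartheta},\qquad A_0=\frac{A_1-1}{2-\delta},\qquad A_2=\frac{1-\bar b_2A_0}{1-2\bar b_2}.$$
Here $\vartheta\le\bar b_2\le\min\{0.145,\ 1.32\vartheta\}$. The system is nonsingular, since $(2-\delta)\vartheta(1-2\bar b_2)>\delta\bar b_2$.

If $A_2\in[0,1]$, the first two formulas give $0.99\le\vartheta A_1\le1$ and $0.43\le\bar b_2A_0\le\frac23$. The third formula then returns a value in $[\frac13,1]$. So the solution obeys all these bounds.

Put
$$q=-\sum_jA_j\Delta b_j=(1-\delta)A_0-(\vartheta+\delta)A_1-(1-\bar b_2)A_2.$$
For $\vartheta=\frac18$ we have $q\le A_0<4$. For $\vartheta=\frac1{16}$ we have $A_0\ge7.42$, and so $q\ge7.34-1.16-1>5$.

Summing (20) over the cycle gives $\sum_j\Delta a_j\Delta b_j=-3\bar\alpha$. Also $\sum_j\Delta b_j=0$. Hence the sums $\sum_j\bar a_{j+m}\Delta b_j$ for $m=0,1,2$ are $\bar\alpha(-q,\ -q-3,\ 2q+3)$.

*Property b) at $\ell=1$.* We have $A_1>A_0>A_2\ge A_1/48$ and $\bar b_0>\bar b_2>\bar b_1$. Moreover $\bar h_{j+1}/\bar h_j\ge1/59$, and
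$$\|\bar u_{j+1}-\delta\bar u_j\|\le13.07<0.99\sqrt{175}.$$
So all the strict inequalities in b) hold.

*Choice of $\ell$ and $\vartheta$.* Define
$$H_m=\sum_j\big(2\bar u_{j+m}^t\Delta y_j+3\bar a_{j+m}\Delta b_j\big),\qquad E=\ell H_0+H_1-(1+\ell)H_2.$$
At $\ell=1$, the sums computed above give
$$H_1-H_0=21672,\qquad H_0+H_1+H_2=-44280,\qquad E=281520-63972\,q.$$
Thus $E$ has opposite signs at the two ends of the interval for $\vartheta$.

All these quantities are continuous in $(\ell,\vartheta)$. By compactness we can fix $\ell<1$ so close to 1 that positivity, property b) and all the signs just found persist. We then choose $\vartheta$ with $E=0$.

Since $\ell<1$, the equations $\ell\bar y_{j+1}-\bar y_j=\Delta y_j$ determine $\bar y$. This completes a), and gives $H_m=\ell G_{m-1}-G_m$. It follows that $E=(1+\ell+\ell^2)(G_2-G_1)$, so $G$ is symmetric. Its eigenvalues are
$$G_0-G_1=\frac{H_1-H_0}{1+\ell}>0,\qquad G_0+2G_1=-\frac{H_0+H_1+H_2}{1-\ell}>0.\qquad\square$$

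### 7.2 The semidefinite program

Let $D=G^{1/2}$, which is again a symmetric circulant matrix. For $p\in\mathbb R$ and $\zeta\in\mathbb R^3$, put
$$u_j=\sum_m\zeta_m\bar u_{j+m},\qquad a_j=\sum_m\zeta_m\bar a_{j+m}.$$
The program is
$$\begin{aligned}\min_{p,\zeta}\quad&p\sum_j\bar h_j-\sum_m(D\zeta)_m\\ \text{s.t.}\quad&X_j=\begin{pmatrix}p&u_j^t\\u_j&I_2\end{pmatrix}\succeq0,\qquad a_j\ge0,\qquad1-(D\zeta)_m\ge0,\end{aligned} \tag{21}$$
where each inequality $a_j\ge0$ is listed three times. These blocks form the variable $x$ in (1), and $n=21$.

We write the corresponding dual blocks as
$$S_j=\begin{pmatrix}h_j&y_j^t\\y_j&Z_j\end{pmatrix},\qquad b_j,\qquad1+z_m.$$
We consider only dual points with the same $b_j$ on the three copies. By symmetry, the iteration preserves this property. Dual feasibility means
$$\sum_jh_j=\sum_j\bar h_j,\qquad(Dz)_m=\sum_j\big(2\bar u_{j+m}^ty_j+3\bar a_{j+m}b_j\big). \tag{22}$$

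The primal and dual problems are invariant under the relabeling
$$(X,S,a,b)_j\leftarrow(X,S,a,b)_{j-1},\qquad(\zeta,z)_m\leftarrow(\zeta,z)_{m+1}, \tag{23}$$
and the algorithm commutes with it.

Let $\xi=(p,\zeta,h,y,Z,b,z)$ range over the affine space defined by (22), which has dimension 24. For $\varepsilon>0$, we let $(\varepsilon,\xi)$ represent the pair with variables
$$(\varepsilon^2p,\ \varepsilon\zeta,\ h,\ \varepsilon y,\ Z,\ \varepsilon b,\ \varepsilon z).$$
Let $\bar\xi$ be the point with $\zeta=e_0$, $z=De_0$, $Z_j=I_2$ and the barred values of $p,h,y,b$. It satisfies (22) by the definition of $G$.

For $(\varepsilon,\xi)$ near $(0,\bar\xi)$ with $\varepsilon>0$, the represented pair is strictly feasible. Its gap is a polynomial in $(\varepsilon,\xi)$, equal to 9 at $(0,\bar\xi)$.

The primal point $p=0$, $\zeta=0$ is not optimal. Indeed, the feasible point $(\varepsilon^2\bar p,\varepsilon e_0)$ has objective value $-\varepsilon\sqrt{G_0+2G_1}+O(\varepsilon^2)$.

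### 7.3 The iteration near the cycle

**Lemma 6** *There is a smooth map $\Phi$ near $(0,\bar\xi)$ that fixes this point and multiplies $\varepsilon$ by $\ell$. For $\varepsilon>0$, it represents one HKM iteration followed by the relabeling (23).*

*Proof* Write $t\rho=\varepsilon^2\alpha$, and let $\Delta\xi$ be the increment of $\xi$ in a step of length $t$, with $\varepsilon$ held fixed. After multiplication by $t$, the right side of (16) is $\varepsilon^2\alpha(s^{-1}-x/\rho)$. Here $\rho$ is smooth and positive near $(0,\bar\xi)$.

In a matrix block, with the index omitted,
$$X\Delta S=\begin{pmatrix}\varepsilon^2(p\Delta h+u^t\Delta y)&\varepsilon^3p\Delta y^t+\varepsilon u^t\Delta Z\\\varepsilon(u\Delta h+\Delta y)&\varepsilon^2u\Delta y^t+\Delta Z\end{pmatrix},$$
$$S^{-1}=\begin{pmatrix}h^{-1}+O(\varepsilon^2)&O(\varepsilon)\\O(\varepsilon)&Z^{-1}+O(\varepsilon^2)\end{pmatrix}.$$
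Divide the upper left entry of each block equation by $\varepsilon^2$. Divide the other entries of its first column, and the scalar equations, by $\varepsilon$. We obtain 24 linear equations for $\Delta\xi$, with coefficients that are smooth near $(0,\bar\xi)$.

At $(0,\bar\xi)$ the lower right blocks give $\Delta Z_j=0$. The remaining equations then reduce to (18)–(20) and
$$\Delta z=D\Delta\zeta. \tag{24}$$

This limit system is nonsingular. To see this, take a solution with $\alpha=0$. By (22), and then by (18)–(20) and (24),
$$\begin{aligned}0&=\sum_j\big(\Delta p\,\Delta h_j+2\Delta u_j^t\Delta y_j+3\Delta a_j\Delta b_j\big)-\Delta z^tD\Delta\zeta\\&=-\sum_j\Big(\frac{\bar p-\|\bar u_j\|^2}{\bar h_j}(\Delta h_j)^2+4\bar h_j\|\Delta u_j\|^2+\frac{3\bar a_j}{\bar b_j}(\Delta b_j)^2\Big)-\|D\Delta\zeta\|^2.\end{aligned}$$
So $\Delta h$, $\Delta b$ and $\Delta\zeta$ vanish, and the equations give $\Delta\xi=0$. Consequently, near $(0,\bar\xi)$ the increment is $\alpha$ times a smooth function of $(\varepsilon,\xi)$.

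At $(0,\bar\xi)$, with $\alpha=\bar\alpha$, the increment is (17) together with $\Delta\zeta=\ell e_1-e_0$, $\Delta z=D\Delta\zeta$ and $\Delta Z=0$. Indeed, this increment solves the limit system by Lemma 5a). It preserves (22) because $(G\Delta\zeta)_m=\ell G_{m-1}-G_m$.

We turn to the step length. Positive scalings and diagonal congruences remove $\varepsilon$ from the conditions (5) for $X_j$, $a_j$ and $b_j$. By Lemma 5b), at $(0,\bar\xi)$ and $\alpha=\bar\alpha$ the condition for $b_0$ is an equality, and the conditions for all other blocks are strict.

Nearby, the step is therefore determined by $\Delta b_0=-\gamma b_0$. This defines $\alpha$ as a smooth function of $(\varepsilon,\xi)$, and $t=\varepsilon^2\alpha/\rho<1$.

Let $\Phi$ consist of this step, the relabeling (23), and the change of representation
$$\varepsilon\leftarrow\ell\varepsilon,\qquad p\leftarrow p/\ell^2,\qquad(\zeta,y,b,z)\leftarrow(\zeta,y,b,z)/\ell.$$
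By (17), $\Phi$ fixes $(0,\bar\xi)$. $\square$

*Proof of Theorem 4* We need an orbit of $\Phi$ that has $\varepsilon>0$ and converges to $(0,\bar\xi)$. We use the sequence space proof of the stable manifold theorem, due to Irwin (1970).

Move the fixed point to the origin and let $J$ be the derivative of $\Phi$ there. Choose $\lambda\in(\ell,1)$ that is not the modulus of an eigenvalue of $J$. Let $E_-$ and $E_+$ be the spectral subspaces for moduli below and above $\lambda$.

Consider the Banach space of sequences $(\chi_k)_{k\ge0}$ with norm $\sup_k\lambda^{-k}\|\chi_k\|$. On it, the map
$$(\chi_k)\mapsto\big(\chi_{k+1}-\Phi(\chi_k)\big)$$
is continuously differentiable near zero. Its derivative at zero is onto, since the linear recurrence can be solved forward on $E_-$ and backward on $E_+$. Its kernel consists of the sequences $(J^k\chi_0)$ with $\chi_0\in E_-$. By the implicit function theorem, each such sequence is tangent to a curve of orbits of $\Phi$ that converge to the origin.

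The coordinate $\varepsilon$ satisfies $\varepsilon\circ J=\ell\varepsilon$. It vanishes on $E_+$, where $J-\ell I$ is invertible, and so it is not identically zero on $E_-$. Some of these orbits therefore start with $\varepsilon>0$.

By Lemma 6, such an orbit represents a run of the algorithm from a strictly feasible pair, up to powers of (23). Along this run the gap tends to 9, and the primal variables tend to the nonoptimal point $p=0$, $\zeta=0$. $\square$

## 8 Conclusions

For monotone $C^1$ problems over symmetric cones with a strictly feasible start, the feasible directions algorithm of Section 4 needs no centrality control. With the NT direction it converges for every fraction to the boundary, and no regularity of the solutions or of the boundary is required.

The conclusion depends on the direction. On program (21), with the same parameters and the same starting pair, the NT gap tends to zero linearly while the HKM gap tends to 9.

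These results have limits. Theorem 3 gives neither a polynomial bound nor mesh independence. For nonlinear maps our proof uses the test (6). Separate primal and dual steps and second-order correctors are not covered. Finally, we have not determined whether the HKM method can fail for $\gamma<0.99$, or from an open set of starting points.

## References

Anitescu M (2006) Optimization-based simulation of nonsmooth rigid multibody dynamics. Math Program 105:113–143

Bhatia R, Kittaneh F (1990) On the singular values of a product of operators. SIAM J Matrix Anal Appl 11:272–277

Cartis C (2009) Some disadvantages of a Mehrotra-type primal-dual corrector interior point algorithm for linear programming. Appl Numer Math 59:1110–1119

de Klerk E, Roos C, Terlaky T (1997) Initialization in semidefinite programming via a self-dual skew-symmetric embedding. Oper Res Lett 20:213–221

Faraut J, Korányi A (1994) Analysis on symmetric cones. Clarendon, Oxford

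Faybusovich L (1997) Linear systems in Jordan algebras and primal-dual interior-point algorithms. J Comput Appl Math 86:149–175

Gowda MS, Tao J, Moldovan M (2009) Some inertia theorems in Euclidean Jordan algebras. Linear Algebra Appl 430:1992–2011

Helmberg C, Rendl F, Vanderbei RJ, Wolkowicz H (1996) An interior-point method for semidefinite programming. SIAM J Optim 6:342–361

Herskovits J, Mazorche SR (2009) A feasible directions algorithm for nonlinear complementarity problems and applications in mechanics. Struct Multidisc Optim 37:435–446

Hirzebruch U (1970) Der Min-Max-Satz von E. Fischer für formal-reelle Jordan-Algebren. Math Ann 186:65–69

Irwin MC (1970) On the stable manifold theorem. Bull London Math Soc 2:196–198

Kojima M, Megiddo N, Mizuno S (1993) Theoretical convergence of large-step primal-dual interior point algorithms for linear programming. Math Program 59:1–21

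Kojima M, Noma T, Yoshise A (1994) Global convergence in infeasible-interior-point algorithms. Math Program 65:43–72

Kojima M, Shindoh S, Hara S (1997) Interior-point methods for the monotone semidefinite linear complementarity problem in symmetric matrices. SIAM J Optim 7:86–125

Krabbenhøft K, Lyamin AV, Sloan SW (2007) Formulation and solution of some plasticity problems as conic programs. Int J Solids Struct 44:1533–1549

Mascarenhas WF (1997) The affine scaling algorithm fails for stepsize 0.999. SIAM J Optim 7:34–46

Monteiro RDC (1997) Primal-dual path-following algorithms for semidefinite programming. SIAM J Optim 7:663–678

Muramatsu M, Vanderbei RJ (1999) Primal-dual affine-scaling algorithms fail for semidefinite programming. Math Oper Res 24:149–175

Nesterov YE, Todd MJ (1997) Self-scaled barriers and interior-point methods for convex programming. Math Oper Res 22:1–42

Nesterov YE, Todd MJ (1998) Primal-dual interior-point methods for self-scaled cones. SIAM J Optim 8:324–364

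Permenter F (2020) A geodesic interior-point method for linear optimization over symmetric cones. arXiv:2008.08047

Schmieta SH, Alizadeh F (2003) Extension of primal-dual interior point algorithms to symmetric cones. Math Program 96:409–438

Todd MJ, Toh KC, Tütüncü RH (1998) On the Nesterov–Todd direction in semidefinite programming. SIAM J Optim 8:769–796

Wright SJ (2025) Optimization in theory and practice. arXiv:2510.15734

Yoshise A (2006) Interior point trajectories and a homogeneous model for nonlinear complementarity problems over symmetric cones. SIAM J Optim 17:1129–1153
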